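\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\begin{center}
\textbf{Rank-One Perturbations of Heavy-Tailed Wigner Matrices: A Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(A\) be a real \(n\times n\) Wigner matrix with symmetrically distributed entries, \(\theta>0\), and \(v\) a deterministic unit vector. Diaconu found the limiting law of the largest eigenvalue of \(d_n^{-1}A+\theta vv^T\), for the appropriate scale \(d_n\), in two regimes: regularly varying tails of index \(\alpha\in(0,4)\), and unit variance with tails asymptotic to \(cx^{-4}\). In the second, \(v\) was assumed either localized or delocalized. We prove all of these results by one elementary argument, which uses no theorem of random matrix theory, no path counting and no resolvents. It rests on two Cauchy--Schwarz estimates for the operator that raises the degree of a polynomial in the signs of the entries. The argument needs no assumption on \(v\). In particular, the two limits obtained by Diaconu at \(\alpha=4\) coincide, and the transition in the delocalized case, which she located in \([1,\frac{128}{89}]\), occurs at \(\theta=1\).
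\end{abstract}

\section{Introduction}\label{intro}

A deterministic signal added to a random matrix can be seen in the top of the spectrum only if it is strong enough. Let \(A=(a_{ij})\in\mathbb{R}^{n\times n}\) be symmetric with \((a_{ij})_{i\le j}\) i.i.d.\ of a fixed law, let \(v\in\mathbb{S}^{n-1}\), and write \(\lambda_1\ge\dots\ge\lambda_n\) for the eigenvalues of a symmetric matrix. If the entries are centered, light-tailed and of variance one, then \(\lambda_1(n^{-1/2}A+\theta vv^T)\) tends to
\[
f(\theta)=\begin{cases}2,&0<\theta\le1,\\ \theta+\theta^{-1},&\theta\ge1.\end{cases}
\]
This is the additive form of the transition of Baik, Ben Arous and P\'ech\'e~\cite{bbp}; see P\'ech\'e~\cite{peche} and Capitaine, Donati-Martin and F\'eral~\cite{cdf}.

Without a fourth moment, single entries compete with the signal. Suppose that \(a_{11}\) is regularly varying with index \(\alpha\in(0,4)\), meaning that \(x^{\alpha}\PP(|a_{11}|\ge x)\) is slowly varying, and put
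\[
b_n=\inf\{x>0:\PP(|a_{11}|\ge x)\le2n^{-2}\}.
\]
Soshnikov~\cite{sosh}, for \(\alpha<2\), and Auffinger, Ben Arous and P\'ech\'e~\cite{abp}, for centered entries with \(2\le\alpha<4\), proved that
\[
\lambda_1(b_n^{-1}A)\Rightarrow E_\alpha,\qquad \PP(E_\alpha\le x)=\exp(-x^{-\alpha}),\quad x>0.
\]
For symmetric laws of variance one with \(x^4\PP(|a_{11}|>x)\to c\in(0,\infty)\), Diaconu~\cite{d1} showed that
\begin{equation}\label{unperturbed}
\lambda_1(n^{-1/2}A)\Rightarrow f(\zeta_c),\qquad \PP(\zeta_c\le x)=\exp(-cx^{-4}/2),\quad x>0.
\end{equation}
She then treated rank-one perturbations of both models in~\cite{d2}. The proofs in these two papers classify and count the cycles that contribute to traces of large powers.

Han~\cite{han} reproved and extended (\ref{unperturbed}) by viewing the large entries as a finite rank perturbation of the small ones. He locates the outliers by quoting a theorem of Brailovskaya and van Handel~\cite{bvh}, which comes from their universality theory. One could include \(\theta vv^T\) in the finite rank part, but the main work would still be done by the quoted theorem. A recent direct proof of an outlier theorem of this kind is given by Geng, He, Liu and Zou~\cite{ghlz}. It combines a sharp norm bound, the semicircle law, an isotropic law, and a count of the zeros of a determinant. We keep Han's point of view and replace all of these ingredients by Lemma~\ref{key} below.

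\subsection{Results}

The first statement is Theorem 1 of~\cite{d2}.

\begin{theorem}\label{heavy}
Let the law of \(a_{11}\) be symmetric and regularly varying with index \(\alpha\in(0,4)\). For every \(\theta>0\) and every deterministic sequence \(v_n\in\mathbb{S}^{n-1}\),
\[
\lambda_1(b_n^{-1}A+\theta v_nv_n^T)\Rightarrow\max(\theta,E_\alpha).
\]
\end{theorem}

The direction of the perturbation is irrelevant at \(\alpha=4\) as well.

\begin{theorem}\label{edge}
Let the law of \(a_{11}\) be symmetric, with \(\E[a_{11}^2]=1\) and \(x^4\PP(|a_{11}|>x)\to c\in(0,\infty)\) as \(x\to\infty\). For every \(\theta>0\) and every deterministic sequence \(v_n\in\mathbb{S}^{n-1}\),
\[
\lambda_1(n^{-1/2}A+\theta v_nv_n^T)\Rightarrow\max(f(\theta),f(\zeta_c)).
\]
\end{theorem}

Theorem 3 of~\cite{d2} is the case in which \(v_n\) is asymptotically supported on boundedly many coordinates. Theorem 2 of~\cite{d2} assumes \(\|v_n\|_\infty\to0\) and expresses the limit as \(\max(F(\theta),f(\zeta_c))\), where \(F(\theta)=\limsup_{p\to\infty}s_1(\theta,p)^{1/(2p)}\),
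\[
s_1(\theta,p)=\sum_{s\ge1}\ \sum_{s\le l\le p-s/2}\binom{2p-2l-1}{s-1}\theta^{2p-2l}\sum_{\substack{l_1,\dots,l_s\ge1\\ l_1+\dots+l_s=l}}C_{l_1}\cdots C_{l_s},
\]
and \(C_l=\frac1{l+1}\binom{2l}{l}\). We recover that formulation by evaluating \(F\).

\begin{theorem}\label{Ff}
\(F(\theta)=f(\theta)\) for all \(\theta>0\). In particular, \(\inf\{\theta:F(\theta)>2\}=1\).
\end{theorem}

\textit{Remark:} As in~\cite{d2}, Theorems~\ref{heavy} and~\ref{edge} also hold with the operator norm in place of \(\lambda_1\). Both versions are proved below.

\medskip
The idea is to condition on the moduli of all entries and on the signs of the large ones. The small entries then form a randomly signed matrix \(X\), while the large entries and the signal form a fixed matrix \(D\) of low rank. On vector-valued polynomials in the signs, multiplication by \(X\) equals \(L+L^*\), where \(L\) raises the degree by one. In low degrees, \(L\) is nearly a multiple of an isometry, and its image is nearly orthogonal to the range of \(D\). Consequently a geometric series in \(L\) produces an approximate eigenvector, and the matching upper bound is the maximum of a quadratic in one variable.

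Several of the ideas are borrowed. The observation that the large entries lie in distinct rows goes back to~\cite{sosh,abp}, and our truncation is a variant of those in~\cite{d1,d2,han}. Writing a random variable as a raising operator plus its adjoint is classical in quantum probability~\cite{ho}, and an isometry plus its adjoint is Voiculescu's model of a semicircular variable~\cite{vdn}. Formula (\ref{fsigma}) below is a scalar relative of Lehner's norm formula~\cite{lehner}, which is applied to spiked models by Kunisky~\cite{kunisky}. The work closest in method is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{fock}, who approach matrix concentration through operators on Fock spaces. We claim no novelty for bounding norms by such operators, nor for the form of Proposition~\ref{signed}, an outlier theorem of the type found in~\cite{bvh,ghlz}. The contribution here is the short derivation of both of its bounds from one lemma, and its application to all the cases of~\cite{d2} at once.

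Throughout, \(|\cdot|\) is the Euclidean norm, \(\|\cdot\|\) is the operator norm, \(n\) is large, and ``with high probability'' means with probability tending to one. Section~\ref{signs} treats randomly signed matrices. Section~\ref{tails} deduces Theorems~\ref{heavy} and~\ref{edge}, using Bernstein's inequality and textbook properties of regular variation. Section~\ref{function} proves Theorem~\ref{Ff}.

\section{Random Signs and Largest Eigenvalues}\label{signs}

For \(\sigma\ge0\) and \(t>0\), let
\begin{equation}\label{fsigma}
f_\sigma(t)=\max_{0\le y\le1}\big(2\sigma y+t(1-y^2)\big)=\begin{cases}2\sigma,&t\le\sigma,\\ t+\sigma^2/t,&t\ge\sigma.\end{cases}
\end{equation}
This function of \(t\) is nondecreasing and \(1\)-Lipschitz, with \(f_0(t)=t\) and \(f_1=f\).

\begin{proposition}\label{signed}
Fix \(\sigma\ge0\) and \(t>0\). For \(n\) in an infinite set of integers, let \((g_{ij})\) and \(D\) be deterministic real symmetric \(n\times n\) matrices, with \(g_{ii}=0\), \(0\le g_{ij}\le\delta=\delta_n\) and \(\operatorname{rank}D=r=r_n\). Suppose that
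\[
\max_i\Big|\sum_jg_{ij}^2-\sigma^2\Big|\to0,\qquad r\delta^2\log^2n\to0,\qquad \lambda_1(D)=\|D\|\to t.
\]
Let \(X=(\varepsilon_{ij}g_{ij})\), where \(\varepsilon_{ij}=\varepsilon_{ji}\), \(i<j\), are independent uniform signs. Then \(\lambda_1(X+D)\) and \(\|X+D\|\) both converge to \(f_\sigma(t)\) in probability.
\end{proposition}

Multiplying \(D\) by \(t/\|D\|\) changes it by \(o(1)\) in norm, so we assume \(\lambda_1(D)=\|D\|=t\). Let \(\Pi\) be the orthogonal projection onto the range of \(D\), and set
\[
p=\lceil\log^2n\rceil,\qquad \eta=\max_i\Big|\sum_jg_{ij}^2-\sigma^2\Big|+3pr\delta^2,
\]
so that \(\eta\to0\). It suffices to show that, for every \(\epsilon>0\),
\begin{align}
\PP(\lambda_1(X+D)<f_\sigma(t)-\epsilon)&\to0,\label{lower}\\
\PP(\|X+D\|>f_\sigma(t)+\epsilon)&\to0.\label{upper}
\end{align}
Subsection~\ref{raising} contains the lemma behind both claims. The next three subsections prove (\ref{lower}) for \(t>\sigma\), then (\ref{upper}), and finally (\ref{lower}) for \(t\le\sigma\).

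\subsection{The Raising Operator}\label{raising}

Let \(\HH\) be the finite-dimensional space of \(\mathbb{R}^n\)-valued functions of the signs, with inner product \(\langle\varphi,\psi\rangle=\E[\varphi^T\psi]\) and norm \(\|\cdot\|_2\). The matrices \(X,D,\Pi\) act on \(\HH\) by pointwise multiplication. Write \(ij\) for the edge \(\{i,j\}\), \(i\ne j\). For a set \(S\) of edges, let \(\varepsilon_S=\prod_{ij\in S}\varepsilon_{ij}\), and let \(d_S(j)\) be the number of edges of \(S\) containing \(j\).

The functions \(\varepsilon_Se_i\), where \(e_1,\dots,e_n\) are the coordinate vectors, form an orthonormal basis of \(\HH\). Denote the coefficients of \(\varphi\) by \(\varphi(S,i)\), call \(|S|\) the degree of \(\varepsilon_Se_i\), and let \(\HH_k\) be the span of the basis functions of degree at most \(k\). Since \(\varepsilon_{ij}^2=1\), we have \(X=L+L^*\) for the mutually adjoint operators
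\[
L(\varepsilon_Se_i)=\sum_{j:\,ij\notin S}g_{ij}\,\varepsilon_{S\cup\{ij\}}e_j,\qquad
L^*(\varepsilon_Se_i)=\sum_{j:\,ij\in S}g_{ij}\,\varepsilon_{S\setminus\{ij\}}e_j.
\]
The first raises the degree by one, and the second lowers it by one.

\begin{lemma}\label{key}
For every \(\varphi\in\HH_p\),
\[
\|L\varphi\|_2\le(\sigma+\sqrt\eta)\|\varphi\|_2,\qquad
\|L^*L\varphi-\sigma^2\varphi\|_2\le\eta\|\varphi\|_2,\qquad
\|\Pi L\varphi\|_2\le\sqrt\eta\,\|\varphi\|_2.
\]
\end{lemma}

\begin{proof}
The coefficient
\[
(L\varphi)(T,j)=\sum_{i:\,ij\in T}g_{ij}\,\varphi(T\setminus\{ij\},i)
\]
is a sum of \(d=d_T(j)\) terms. Apply to it the inequality \(|(\sum_{i=1}^d y_i)^2-\sum_{i=1}^d y_i^2|\le(d-1)\sum_{i=1}^d y_i^2\), sum over \((T,j)\), and substitute \(S=T\setminus\{ij\}\), for which \(d_T(j)-1=d_S(j)\). This gives
\[
\Big|\|L\varphi\|_2^2-\sum_{S,i}\varphi(S,i)^2\sum_{j:\,ij\notin S}g_{ij}^2\Big|
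\le\sum_{S,i}\varphi(S,i)^2\sum_jg_{ij}^2\,d_S(j)\le2p\delta^2\|\varphi\|_2^2,
\]
because \(\sum_jd_S(j)=2|S|\le2p\). Removing the restriction \(ij\notin S\) changes the inner sum on the left by at most \(p\delta^2\). Hence
\[
\big|\|L\varphi\|_2^2-\sigma^2\|\varphi\|_2^2\big|\le\eta\|\varphi\|_2^2.
\]
The first claim follows. So does the second, since \(L^*L-\sigma^2\) is self-adjoint and maps \(\HH_p\) to itself.

Next let \(u\in\mathbb{S}^{n-1}\) be deterministic. The coefficient of \(\varepsilon_T\) in \(u^TL\varphi\) vanishes unless \(|T|\le p+1\), and it is a sum over the \(2|T|\) ordered pairs \((i,j)\) with \(ij\in T\). By Cauchy--Schwarz,
\[
\E[(u^TL\varphi)^2]=\sum_T\Big(\sum_{(i,j):\,ij\in T}u_jg_{ij}\,\varphi(T\setminus\{ij\},i)\Big)^2
\le2(p+1)\delta^2\sum_{S,i,j}u_j^2\varphi(S,i)^2\le3p\delta^2\|\varphi\|_2^2.
\]
Summing over an orthonormal basis of the range of \(D\) proves the third claim.
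\end{proof}

\subsection{Lower Bound for \(t>\sigma\)}

Choose \(u\in\mathbb{S}^{n-1}\) with \(Du=tu\). As a constant function in \(\HH\), it satisfies \(L^*u=0\) and \(\Pi u=u\). Define
\[
\psi=\sum_{k=0}^pt^{-k}L^ku\in\HH_p,\qquad\text{so that}\qquad L\psi=t(\psi-u)+L(t^{-p}L^pu).
\]
Fix \(q\in(\sigma/t,1)\). For large \(n\), Lemma~\ref{key} gives \(\|t^{-k}L^ku\|_2\le q^k\) for \(k\le p\). Thus \(\|\psi\|_2=O(1)\), and \(t^{-p}L^pu\) is an element of \(\HH_p\) of norm \(o(1)\). Take the identity for \(L\psi\) and its images under \(L^*\) and \(\Pi\). The three claims of the lemma turn these into
\[
L\psi=t(\psi-u)+o(1),\qquad L^*\psi=\frac{\sigma^2}{t}\psi+o(1),\qquad \Pi\psi=u+o(1),
\]
with errors measured in \(\|\cdot\|_2\). The last relation gives \(D\psi=D\Pi\psi=tu+o(1)\). Adding this to the first two,
\[
(X+D)\psi=f_\sigma(t)\psi+o(1).
\]
By Markov's inequality, \(|(X+D-f_\sigma(t))\psi|\to0\) in probability, while \(|\psi|\ge|\Pi\psi|\ge\frac12\) with high probability. On the latter event, the symmetric matrix \(X+D\) has an eigenvalue within \(2|(X+D-f_\sigma(t))\psi|\) of \(f_\sigma(t)\). This proves (\ref{lower}) for \(t>\sigma\).

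\subsection{Upper Bound}

Now let \(t>0\) be arbitrary. Take \(\varphi\in\HH_p\) with \(\|\varphi\|_2=1\), and put \(y=\|\varphi-\Pi\varphi\|_2\). Lemma~\ref{key} gives
\[
|\langle\varphi,L\varphi\rangle|\le y\|L\varphi\|_2+\|\Pi L\varphi\|_2\le\sigma y+2\sqrt\eta,
\]
and \(|\langle\varphi,D\varphi\rangle|\le t\|\Pi\varphi\|_2^2=t(1-y^2)\). By (\ref{fsigma}),
\[
|\langle\varphi,(X+D)\varphi\rangle|\le2\sigma y+t(1-y^2)+4\sqrt\eta\le f_\sigma(t)+4\sqrt\eta.
\]
So the compression \(Y\) of \(X+D\) to \(\HH_p\) has norm at most \(f_\sigma(t)+4\sqrt\eta\). Since \((X+D)^ke_i\in\HH_k\) for every \(k\), we have \((X+D)^pe_i=Y^pe_i\). Therefore
\[
\E[\|X+D\|^{2p}]\le\E[\operatorname{tr}(X+D)^{2p}]=\sum_i\|Y^pe_i\|_2^2\le n\,(f_\sigma(t)+4\sqrt\eta)^{2p}.
\]
As \(\eta\to0\) and \(p/\log n\to\infty\), Markov's inequality proves (\ref{upper}).

\subsection{Lower Bound for \(t\le\sigma\)}

The random function \(h(a)=\lambda_1(X+\frac atD)\) is convex, being a supremum of affine functions. For each fixed \(a>\sigma\), the two preceding subsections show that \(h(a)\to f_\sigma(a)\) in probability. Hence, for \(t\le\sigma<a<b\),
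\[
\lambda_1(X+D)=h(t)\ge h(a)-(a-t)\frac{h(b)-h(a)}{b-a}\ \xrightarrow{\ \PP\ }\ f_\sigma(a)-(a-t)\Big(1-\frac{\sigma^2}{ab}\Big).
\]
The limit tends to \(2\sigma=f_\sigma(t)\) as \(a,b\downarrow\sigma\). This proves (\ref{lower}) in the remaining case, and with it Proposition~\ref{signed}.\qed

\section{Heavy Tails with \(\alpha\in(0,4)\) and \(\alpha=4\)}\label{tails}

Put \((d_n,\sigma)=(b_n,0)\) in the setting of Theorem~\ref{heavy}, and \((d_n,\sigma)=(\sqrt n,1)\) in that of Theorem~\ref{edge}. Write
\[
v=v_n,\qquad W=(w_{ij})=d_n^{-1}A,\qquad P=W+\theta vv^T,\qquad M=\max_{i,j}|w_{ij}|.
\]
We check below that \(M\Rightarrow E_\alpha\) and \(M\Rightarrow\zeta_c\), respectively. Since \(f_\sigma\) is continuous and nondecreasing, both theorems and the remark then follow from
\begin{equation}\label{goal}
\lambda_1(P)-f_\sigma(\max(\theta,M))\xrightarrow{\ \PP\ }0,\qquad \|P\|-f_\sigma(\max(\theta,M))\xrightarrow{\ \PP\ }0.
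\end{equation}
Let \(\delta=n^{-1/20}\) and \(\kappa=1/\log n\), so that \(\delta<\kappa<1\) for large \(n\). Define \(X,B,D\) and the remainder \(R\) by
\[
X=(w_{ij}\mathbf{1}_{i\ne j,\,|w_{ij}|\le\delta}),\qquad B=(w_{ij}\mathbf{1}_{|w_{ij}|>\kappa}),\qquad D=B+\theta vv^T,\qquad P=X+D+R.
\]
Subsections~\ref{small} and~\ref{large} show that \(R\) is negligible and that \(X,D\) meet the hypotheses of Proposition~\ref{signed}. Subsection~\ref{conditioning} concludes.

\subsection{Tail Estimates and Small Entries}\label{small}

Let \(G(x)=\PP(|a_{11}|>x)\). Regular variation with index \(\alpha>0\) has the following standard consequences~\cite[Section 1.5]{bgt}:
\begin{itemize}
\item[(i)] \(G(x)\sim\PP(|a_{11}|\ge x)\), and \(\E[|a_{11}|^\beta]<\infty\) for \(0<\beta<\alpha\);
\item[(ii)] \(n^2G(b_n)\to2\) and \(b_n=n^{2/\alpha+o(1)}\);
\item[(iii)] (Potter's bound) for \(\beta>\alpha\) there is \(y_0\) such that \(G(xy)\le2x^{-\beta}G(y)\) whenever \(0<x\le1\) and \(xy\ge y_0\).
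\end{itemize}
For fixed \(x>0\), the quantity \(n^2G(xd_n)\) tends to \(2x^{-\alpha}\) in the first setting and to \(cx^{-4}\) in the second. As \(\PP(M\le x)=(1-G(xd_n))^{n(n+1)/2}\), the stated limits of \(M\) follow. In particular, \(M\) is tight. Since \(\delta d_n\to\infty\), property (iii) with \(\beta=5\) gives a constant \(C\) such that
\begin{equation}\label{tail}
\PP(|w_{11}|>x)\le Cn^{-2}x^{-5},\qquad \delta\le x\le1.
\end{equation}

Let \(\rho_i=\sum_jX_{ij}^2\). We claim that
\[
\E[\rho_i]=(n-1)\E[w_{11}^2\mathbf{1}_{|w_{11}|\le\delta}]\to\sigma^2.
\]
For \(\alpha=4\), this is dominated convergence. For \(\alpha<4\), choose \(\beta\in(\alpha/2,\min(\alpha,2))\); then \(\E[\rho_i]\le nb_n^{-\beta}\E[|a_{11}|^\beta]\to0\) by (i) and (ii).

Each \(\rho_i\) is a sum of independent variables in \([0,\delta^2]\), so its variance is at most \(\delta^2\E[\rho_i]\). Bernstein's inequality yields
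\[
\PP(|\rho_i-\E[\rho_i]|>\kappa)\le2\exp\Big(-\frac{\kappa^2}{2\delta^2(\E[\rho_i]+\kappa/3)}\Big)=o(n^{-1}).
\]
By a union bound, with high probability
\begin{equation}\label{rows}
\max_i|\rho_i-\sigma^2|\le\gamma_n,\qquad\text{where }\gamma_n=\kappa+|\E[\rho_1]-\sigma^2|\to0.
\end{equation}

\subsection{Large Entries and the Negligible Component}\label{large}

Let \(\Omega\) be the event that no diagonal entry of \(W\) exceeds \(\delta\) in modulus, and no row contains two entries that do. By (\ref{tail}),
\[
\PP(\Omega^c)\le n\cdot Cn^{-7/4}+n^3(Cn^{-7/4})^2\to0.
\]
On \(\Omega\), after a permutation of the coordinates, the entries exceeding \(\delta\) form disjoint blocks \(\left(\begin{smallmatrix}0&w\\ w&0\end{smallmatrix}\right)\), with eigenvalues \(\pm|w|\). The matrix \(B\) consists of the blocks with \(|w|>\kappa\), and \(R\) consists of the other blocks and the diagonal of \(W\). Thus, on \(\Omega\),
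\begin{equation}\label{blocks}
\|R\|\le\kappa+\delta,\qquad \lambda_1(B)=-\lambda_n(B)=\|B\|\in[M-\kappa,M].
\end{equation}
As \(D-B\) is positive semidefinite, this gives \(\lambda_1(D)\ge\|B\|\ge-\lambda_n(D)\). Moreover, by (\ref{tail}), the expected number of nonzero entries of \(B\) is at most \(C\log^5n\). So with high probability
\begin{equation}\label{rank}
\lambda_1(D)=\|D\|,\qquad \operatorname{rank}D\le\log^6n.
\end{equation}

It remains to find \(\|D\|\). On \(\Omega\),
\[
|Bv|^2=\sum_{i,j}B_{ij}^2v_j^2\le M^2\sum_{i,j}v_j^2\mathbf{1}_{|w_{ij}|>\kappa}.
\]
Whatever the unit vector \(v\), the last sum has mean \(n\PP(|w_{11}|>\kappa)\to0\). Hence \(|Bv|\to0\) in probability. With \(Q=I-vv^T\), we have
\[
\|B-QBQ\|=\|vv^TB+QBvv^T\|\le2|Bv|,\qquad \|QBQ+\theta vv^T\|=\max(\|QBQ\|,\theta).
\]
Together with (\ref{blocks}), these show that
\begin{equation}\label{normD}
\|D\|-\max(\theta,M)\xrightarrow{\ \PP\ }0.
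\end{equation}

\subsection{Conditioning}\label{conditioning}

Let \(\mathcal{F}\) be the \(\sigma\)-field generated by \(B\) and all the moduli \(|w_{ij}|\). Given \(\mathcal{F}\), the matrix \(D\) is fixed. Because the law of \(a_{11}\) is symmetric, the conditional law of \(X\) is the one in Proposition~\ref{signed}, with \(g_{ij}=|X_{ij}|\).

Fix \(\epsilon>0\) and \(K>1\), and let \(\Omega_K\in\mathcal{F}\) be the event on which (\ref{rows}) and (\ref{rank}) hold and \(K^{-1}\le\|D\|\le K\). Then
\[
\PP\big(|\lambda_1(X+D)-f_\sigma(\|D\|)|>\epsilon\ \big|\ \mathcal{F}\big)\to0\qquad\text{uniformly on }\Omega_K.
\]
Indeed, otherwise we could choose, for infinitely many \(n\), values of \((g_{ij})\) and \(D\) allowed by \(\Omega_K\) for which this probability stays bounded away from zero. Along a further subsequence, \(\|D\|\) converges to some \(t\in[K^{-1},K]\). Since \(\gamma_n\to0\) and \(\delta^2\log^8n\to0\), this contradicts Proposition~\ref{signed}.

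By (\ref{normD}) and the tightness of \(M\), we have \(\lim_{K\to\infty}\liminf_{n\to\infty}\PP(\Omega_K)=1\). Hence \(\lambda_1(X+D)-f_\sigma(\|D\|)\to0\) in probability, and the same argument applies to \(\|X+D\|\). Adding \(R\) changes either quantity by at most \(\|R\|\). Since \(f_\sigma\) is Lipschitz, (\ref{blocks}) and (\ref{normD}) now give (\ref{goal}). This proves Theorems~\ref{heavy} and~\ref{edge}.\qed

\section{The Delocalized Limit with \(\alpha=4\)}\label{function}

To prove Theorem~\ref{Ff}, consider the power series with nonnegative coefficients
\[
U(z)=\Big(\sum_{m\ge1}\theta^mz^m\Big)\Big(\sum_{l\ge1}C_lz^{2l}\Big),\qquad V(z)=\sum_{s\ge1}U(z)^s=\sum_{m}k_mz^m.
\]
An integer \(m\ge s\) has \(\binom{m-1}{s-1}\) compositions into \(s\) positive parts, so \(k_{2p}=s_1(\theta,p)\). The series \((1-\theta z)V(z)\) also has nonnegative coefficients, so \(k_{2p-1}\le k_{2p}/\theta\). Thus \(F(\theta)=\limsup_mk_m^{1/m}\) is the reciprocal of the radius of convergence of \(V\).

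At \(z>0\), the series \(V\) converges exactly when \(U(z)<1\). This fails for \(z>\frac12\), where the Catalan series diverges. For \(0<z\le\frac12\), write \(z=(y+y^{-1})^{-1}\) with \(y\ge1\). Then
\[
\sum_{l\ge1}C_lz^{2l}=\frac{1-\sqrt{1-4z^2}}{2z^2}-1=y^{-2},
\]
and therefore
\[
U(z)<1\iff\theta z(1+y^{-2})<1\iff\theta<y.
\]
The radius of convergence is thus \(\frac12\) if \(\theta\le1\), and \((\theta+\theta^{-1})^{-1}\) if \(\theta\ge1\). In both cases it equals \(1/f(\theta)\).\qed

\end{document}
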